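# On the Exact Indistinguishability of Rewritten and Human Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Paraphrasing weakens AI-text detectors, but a detector that collects many outputs can amplify any remaining gap between rewritten and human text. In a shared-parameter model of human writing, Ponde, Das, More and Gupta (2026) bound this gap by a mixing term plus a term of order $m^{-1/2}$, where $m$ is the number of human examples. We show that the gap can be made zero, using sentence-level rewrites and score evaluations. Each output takes, in expectation, as many rewrites as their bound requires for constant accuracy, up to a universal factor. With a fixed budget of $m$ human texts, the error decays exponentially in $m$. Thus $p$ outputs reach joint error $\epsilon$ from order $p+\log(1/\epsilon)$ examples, and we prove a matching lower bound. If the detector also sees the human examples, the procedure attains the unavoidable $m^{-1/2}$ rate with no mixing term.

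## 1 Introduction

A detector's advantage in separating machine text from human text is at most the total variation distance between their distributions (Sadasivan et al., 2023). A small positive distance can still be detected from many independent texts (Chakraborty et al., 2024).

Ponde et al. (2026) study an adversary that estimates a human parameter from $m$ examples and applies $k$ random rewrites at the estimated value. Let $Q_{m,k}$ be the output distribution given the examples, and let $P_H$ be the human distribution. Their main result, Theorem 3, implies that with probability at least $1-\delta$,

$$
\mathrm{TV}(Q_{m,k},P_H)\le \frac{e^{-\Gamma k}}{2\sqrt{\pi_*}}+\frac{\sigma B}{2\kappa}\sqrt{\frac{2\log(2/\delta)}{m}}. \tag{1.1}
$$

Here $\Gamma$ is a spectral gap, $\pi_*$ is a minimum stationary probability, and $\sigma^2$ bounds the variance of the target score. The constant $B$ bounds one-sentence score changes, and $\kappa\le B^2/4$ measures the information in one example. For error $\epsilon$, the bound asks for order $\sigma^2B^2/(\kappa^2\epsilon^2)$ examples.

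No finite sample determines the human parameter. Must rewritten text therefore remain detectable? If not, can the adversary avoid detection without enumerating the exponentially many paraphrases of a response?

We show that a rough estimate is enough. The rewriting parameter fluctuates around this estimate, and further human examples decide when the rewriting stops. The stopping rule cancels the estimation error exactly. Its data requirement is governed by a quantity $m_0$, defined in (3.2). For fixed $B$ and parameter range, and for large $\sigma$, we have $m_0=O(\sigma^2/\kappa)$. We prove the following results.

- The procedure produces $p$ independent texts with exactly the human distribution. In expectation it uses $O(m_0p)$ human examples and $O(p\,\Gamma^{-1}\log(2/\pi_*))$ rewrites. The constants are universal and apply already to one output (Theorem 3).
- With at most $m$ examples, the joint error is at most $\exp(p-m/(Cm_0))$ (Corollary 1).
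- In the conditional formulation of (1.1), the error is $O(\sqrt{m_0\log(2/\delta)/m})$, while the unconditional error remains zero (Theorem 4).
- For additive scores, the number of examples per exact output does not grow with the text length (Proposition 2).
- The dependence on $\sigma$, $p$ and $\epsilon$ is optimal. Rewriting at an estimated parameter can require $\Omega(\sigma^2/\epsilon)$ examples for just two outputs (Theorem 5).

## 2 Related Work

**Repeated Paraphrasing.** Zhang et al. (2024) use random walks over high-quality responses to remove watermarks. Xu et al. (2026) study iterative paraphrasing against detectors experimentally. The closest work is Ponde et al. (2026), whose model and rewriting kernel we adopt.

**Bernoulli Factories.** Keane and O'Brien (1994) characterize the functions of an unknown coin bias that can be simulated exactly. Nacu and Peres (2005) obtain exponential tails for analytic functions. Morina et al. (2022) treat rational maps between dice, and Fotakis et al. (2022) sample exactly from pairwise comparisons.

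For a fixed instance of our problem, the existence of an exact sampler already follows from Nacu and Peres: one makes a coin by waiting for either of two specified human texts. That wait can be exponential in the text length, and the construction uses the whole target distribution. Our contribution is a local rewriting procedure with bounds that hold uniformly over instances. It uses their doubling factory, the Bernoulli race (Dughmi et al., 2017), the fractional-power factory (Mendo, 2019), and the local-correctness method for recursive samplers (Huber, 2019).

**Sampling Without Learning.** Axelrod et al. (2020) show that enlarging a sample can be easier than learning its distribution. Lou et al. (2024) give efficient reductions from Laplace, Erlang and uniform location models, some with exponentially small error. Chen et al. (2026) use rejection sampling to obtain high accuracy from stochastic gradients.

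**Tempering and Exact Stationarity.** Our proposal chain is a form of simulated tempering (Marinari and Parisi, 1992), analyzed by decomposition in the spirit of Madras and Randall (2002). Göbel et al. (2024) turn rapidly mixing chains into exact samplers when the target is known. Lemma 2 is their reduction. The symmetry in Lemma 1 is a fluctuation relation of the kind studied by Crooks (1999).

## 3 Setup

Throughout, $C$ and the constants hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are universal. We write $F(x)=1/(1+e^{-x})$. A *$q$-coin* is a random bit with mean $q$. Arithmetic and sampling from explicit one-dimensional distributions are taken to be exact.

### 3.1 Texts and rewriting

A content class $c$ has a finite product space $\mathcal A_c=S_{c,1}\times\cdots\times S_{c,n_c}$ of admissible texts, with one factor per sentence. All its elements meet the quality and meaning requirements. A score $L_c:\mathcal A_c\to\mathbb R$ defines

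$$
\pi_{c,\beta}(y)\propto e^{\beta L_c(y)},\qquad \beta\in I=[\beta_-,\beta_+].
$$

We omit $c$ when the class is clear.

The kernel $T_\beta$ picks a uniform sentence and proposes a replacement from its conditional distribution under $\pi_\beta$. It accepts according to a fixed symmetric rule whose accepted graph is connected. This kernel is reversible for $\pi_\beta$ and positive semidefinite (Ponde et al., 2026, Proposition 1 and Appendix B.1).

Fix $\Gamma,\pi_*\in(0,1]$ and $\sigma<\infty$ such that, for all target classes and all $\beta\in I$,

$$
\operatorname{gap}(T_\beta)\ge\Gamma,\qquad \min_y\pi_\beta(y)\ge\pi_*,\qquad \operatorname{Var}_{\pi_\beta}(L)\le\sigma^2 .
$$

### 3.2 Human examples and probes

The calibration data form an i.i.d. stream. Each item consists of a class $c$, drawn from an unknown distribution $\nu$, and a text $H\sim P_H^c$. The target classes may have $\nu$-probability zero.

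**Assumption 1 (Shared parameter).** There is a $\beta_H\in I$, at distance at least $\omega>0$ from both endpoints, such that $P_H^c=\pi_{c,\beta_H}$ for all calibration and target classes.

This is the assumption of Ponde et al., with the interior margin given a name. If no margin is known, one can enlarge $I$. Negative parameters cause no difficulty.

Choose a block of sentence positions by a randomized rule that depends only on the class. The *context* $Z$ consists of the class, the block, and the sentences of $H$ outside the block. Let $p_{Z,a}$ be $\pi_a$ conditioned on those sentences, and let $v_Z(a)$ be the variance of $L$ under $p_{Z,a}$. Let $W_a$ be the score difference of two independent draws from $p_{Z,a}$.

**Assumption 2 (Informative blocks).** There are $\tau,\kappa>0$ such that, for all $a\in I$ and all contexts,

$$
v_Z(a)\le\tau^2,\qquad \tfrac12\,\mathbb E\big[W_a^2\,\mathbf 1\{|W_a|\le\tau\}\big]\ge\kappa .
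$$

The expectation includes the randomness of $Z$.

When the block is one uniform sentence, the assumptions behind (1.1) imply Assumption 2 with $\tau=B$ and the same $\kappa$. Larger blocks can be more informative.

A *probe at $a$* draws $H'\sim p_{Z,a}$ and returns $X_a=L(H)-L(H')$. For a one-sentence block, it needs only the scores of the alternatives for that sentence. Call a random variable *$b$-tilted* if its law is $e^{bx/2}\mathfrak m(dx)$ for a symmetric measure $\mathfrak m$. Such a variable satisfies

$$
\mathbb Ee^{-bX}=1,\qquad \Pr\{X>0\mid |X|=x\}=F(bx)\quad(x>0). \tag{3.1}
$$

**Lemma 1 (Probes).** Let $a\in I$ and $b=\beta_H-a$.

1. $X_a$ is $b$-tilted, with $\mathfrak m\ge e^{-\tau^2b^2/4}\,\mathrm{Law}(W_{(a+\beta_H)/2})$.
2. If $0\le\lambda\le|b|/2$ and $\tau^2\lambda|b|\le1$, then $\mathbb E e^{-\lambda\,\mathrm{sgn}(b)X_a}\le e^{-\kappa\lambda|b|/4}$. The second condition is unnecessary if $v_Z\ge\kappa$ on $I$ for every context.

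Appendix A contains the proof.

### 3.3 Scales and costs

Let $w=\beta_+-\beta_-$ and define

$$
s=\sigma+\tau+\frac1\omega,\qquad m_0=\frac{s^2+\tau^2\log\log(2sw)}{\kappa}. \tag{3.2}
$$

If $v_Z\ge\kappa$ on $I$ for every context, the $\log\log$ term can be omitted in all our results.

Set $G=\lceil sw\rceil$, $\Delta=w/G$, and $a_i=\beta_-+i\Delta$ for $0\le i\le G$. Write $\beta_H=\beta_-+\theta\Delta$. Since $sw\ge2$,

$$
\frac1{2s}\le\Delta\le\frac1s,\qquad 1\le\theta\le G-1 .
$$

Every subroutine call reads fresh human texts. A subroutine has *cost $K$* if the number $M$ of texts it reads satisfies $\mathbb Ee^{M/K}\le e$, conditionally on everything before the call. In particular, $\mathbb EM\le K$.

## 4 Convergence of Tempered Rewriting

We first construct proposals that cover every plausible value of $\beta_H$. Fix a grid index $j$ and a reference score $\mu\in\mathbb R$. Define

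$$
x(y)=\Delta(L(y)-\mu),\qquad V(y)=\sum_{i=0}^Ge^{-(i-j)^2+(i-j)x(y)},\qquad \rho_{j,\mu}(y)\propto\pi_{a_j}(y)V(y).
$$

From a text $y$, the kernel $R_{j,\mu}$ selects $i$ with probability proportional to the $i$th term of $V(y)$. It then makes one step of $T_{a_i}$.

**Theorem 1 (Gap of tempered rewriting).** For all $j$ and $\mu$, the kernel $R_{j,\mu}$ is reversible for $\rho_{j,\mu}$, is positive semidefinite, and has gap at least $\Gamma/57$. Moreover, $\min_y\rho_{j,\mu}(y)\ge\pi_*$.

**Lemma 2 (Exact stationarity; Göbel et al., 2024).** From any admissible text, one can reach an exact draw from $\pi_{a_j}$, or from $\rho_{j,\mu}$, with $O(\Gamma^{-1}\log(2/\pi_*))$ one-sentence rewrites in expectation.

Both proofs are in Appendix B. Letting the parameter fluctuate therefore costs only a constant factor, and this stage reads no human text.

## 5 Calibrating Against Human Examples

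### 5.1 Locating the human parameter

The subroutine **Locate** reads texts one at a time and probes each at every grid point. Let $S_i(n)$ be the sum of $\Delta X_{a_i}$ over the first $n$ texts. An index $j$ is *confirmed* at time $n$ if

$$
S_{j-g}(n)\ge16g\quad\text{and}\quad S_{j+g}(n)\le-16g\qquad\text{for }g=1,2,4,\dots,
$$

where conditions with an index outside $\{0,\dots,G\}$ are omitted. Locate stops as soon as some index is confirmed, and returns the smallest such index. Let $h_j$ be the probability that it returns $j$.

**Theorem 2 (Localization).** Locate has cost $O(m_0)$. Its output satisfies $\max_jh_j\ge1/8$ and

$$
h_j\le e^{8-2(\theta-j)^2}\qquad\text{for every }j. \tag{5.1}
$$

The proof appears in Appendix C.2. Although $h_j$ is unknown, running Locate again gives an $h_j$-coin. We will use this coin to keep an acceptance probability below one even when $j$ is far from $\theta$.

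### 5.2 Exact comparisons

Fix $j$ with $h_j>0$, and write $h=h_j$ and $u=\theta-j$. By (3.1), the sign of a probe is a logistic coin. Its slope is random, and the same slope may rarely recur. The next result produces a prescribed slope.

**Proposition 1 (Comparison coins).** For every $\lambda\in[-1,1]$, an $F(\lambda u)$-coin can be generated at cost $O(m_0/h)$.

Appendix C.3 gives the construction. It runs a random walk of probes to a boundary and removes the overshoot by a subcritical recursion.

### 5.3 From comparisons to acceptance

For a target text $y$, define

$$
\alpha(y)=\frac{e^{-17}\,h\,e^{ux(y)}}{V(y)} . \tag{5.2}
$$

**Lemma 3 (Acceptance coin).** For all $\mu$ and $y$, we have $\alpha(y)\le e^{-1-|x(y)|}$, and an $\alpha(y)$-coin can be generated at cost $O(m_0/h^2)$.

See Appendix C.4 for the proof. The purpose of (5.2) is the identity

$$
\rho_{j,\mu}(y)\,\alpha(y)\ \propto\ \pi_{a_j}(y)\,e^{u\Delta L(y)}\ \propto\ P_H(y), \tag{5.3}
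$$

which holds for all $j$ and $\mu$. A poor estimate slows the procedure but does not bias it.

## 6 Exact Convergence to Human Writing

### 6.1 Combining rewriting and acceptance

Fix $\delta\in(0,1]$ and put $t=\lceil\log(e/\delta)\rceil$. The input consists of machine texts in classes $c_1,\dots,c_p$, which may coincide.

1. Repeat Locate until some index has been returned $6t$ times. Call this index $J$.
2. For each machine text, repeat the following round with $j=J$ until it accepts.
   - Rewrite the current text to a draw $Y'\sim\pi_{a_j}$, and set $\mu=L(Y')$.
   - Rewrite it further to a draw $Y\sim\rho_{j,\mu}$.
   - Flip an $\alpha(Y)$-coin. On heads, output $Y$.

The procedure uses $I$ and the bounds $\omega,\sigma,\tau,\Gamma,\pi_*$. It does not use $\nu$ or $\kappa$.

**Theorem 3 (Exact convergence).** Under Assumptions 1 and 2, for any initial machine texts, the procedure halts almost surely and its outputs satisfy

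$$
\mathrm{TV}\Big(\mathrm{Law}(Y_1,\dots,Y_p),\ \bigotimes_{i=1}^pP_H^{c_i}\Big)=0 .
$$

The number $M$ of human texts read satisfies

$$
\mathbb EM\le Cm_0\big(p+\log\tfrac1\delta\big),\qquad \Pr\big\{M>Cm_0\big(p+\log\tfrac1\delta\big)\big\}\le\delta .
$$

The expected number of rewrites is $O(p\,\Gamma^{-1}\log(2/\pi_*))$, and every intermediate text is admissible.

Appendix D.1 contains the proof. A detector without the calibration texts thus has advantage zero, even if it knows $\beta_H$, the procedure and the initial machine texts.

**Corollary 1 (Fixed sample size).** For all $m$ and $p$, there is a procedure that reads at most $m$ human texts, obeys the same bound on rewrites, and satisfies

$$
\mathrm{TV}\Big(\mathrm{Law}(Y_1,\dots,Y_p),\ \bigotimes_{i=1}^pP_H^{c_i}\Big)\le\exp\Big(p-\frac{m}{Cm_0}\Big).
$$

*Proof.* If the right side is below one, use it as $\delta$ in Theorem 3. If text $m+1$ is requested, stop and output the current texts. This happens with probability at most $\delta$. ∎

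### 6.2 Conditioning on the human sample

Bound (1.1) conditions on the human sample, so it also covers a detector that has seen that sample. We retain this protection by randomizing which examples are used.

**Theorem 4 (Conditional convergence).** Let $p=1$ and $m\ge1$. After step 1, discard a uniformly random number $U\in\{0,\dots,m-1\}$ of human texts. Let $Q$ be the law of the output given the entire calibration stream. Then $\mathbb EQ=P_H$ and, with probability at least $1-\delta$,

$$
\mathrm{TV}(Q,P_H)\le C\sqrt{\frac{m_0\log(2/\delta)}{m}} .
$$

The bounds on $M$ in Theorem 3 increase by at most $m$, and the bound on rewrites is unchanged.

The proof is in Appendix D.2. There is no mixing term. When $m_0=O(\sigma^2/\kappa)$, the coefficient $\sigma B/\kappa$ in (1.1) is replaced by $O(\sigma/\sqrt\kappa)$, a gain of order $B/\sqrt\kappa$.

### 6.3 Sample complexity

By Corollary 1, joint error $\epsilon$ needs only

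$$
m=O\big(m_0(p+\log(1/\epsilon))\big), \tag{6.1}
$$

and the expected number of rewrites is bounded independently of $\epsilon$. Whole-text blocks can also remove the dependence on length.

**Proposition 2 (Additive scores).** Suppose every class has $n$ sentences and $L(y)=\sum_i\ell_i(y_i)$. Suppose each $\ell_i$ has range at most $B$ and variance at least $v_0>0$ throughout $I$. With whole-text blocks, one may take

$$
m_0=O\Big(\frac{B^2+1/(n\omega^2)}{v_0}\Big).
$$

Appendix D.3 verifies this. In this setting, (1.1) asks for order $n/\epsilon^2$ examples for one approximate output. Theorem 3 uses a bounded expected number for one exact output.

## 7 Lower Bounds on Human Data

The first bound is a standard sequential information inequality in the style of Wolfowitz (1947).

**Proposition 3 (Information bound).** Suppose the score variances of the calibration classes are uniformly bounded on $I$. If a procedure outputs $P_H^{\otimes p}$ exactly for all parameters near $\beta_H$, then

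$$
\mathbb EM\ge p\,\frac{\operatorname{Var}_{P_H}(L)}{\mathbb E_{c\sim\nu}\operatorname{Var}_{P_H^c}(L_c)} .
$$

For fixed budgets, consider the following instance, with $I=[0,2]$ and $\omega=1/2$.

- The calibration class has one sentence with two phrasings, whose scores differ by one.
- The target has one sentence with $N_0+1$ phrasings. One of them, $y^\star$, scores $\Lambda=\log N_0\ge4\pi$ above all the others.

Here $B=\tau=1$, $\kappa=F'(2)$ and $\sigma=\Lambda/2$, so $m_0=\Theta(\sigma^2)$.

**Theorem 5 (Optimality).** On this instance, consider any procedure that reads at most $m\ge1$ texts. Measure errors in the worst case over $\beta_H\in[1/2,3/2]$.

1. If $p$ outputs have joint error at most $\epsilon\le1/C$, then $m\gtrsim\sigma^2(p+\log(1/\epsilon))$.
2. The law $Q$ of one output given the sample has error $\mathbb E\,\mathrm{TV}(Q,P_H)\gtrsim\min\{1,\sigma/\sqrt m\}$.
3. If $p\ge2$ and the outputs are i.i.d. given the sample, their joint error is $\gtrsim\min\{1,\sigma^2/m\}$.

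Both results are proved in Appendix E. Part 1 matches (6.1), and part 2 matches the rate in Theorem 4. Part 3 applies to the procedure of Ponde et al. with any estimator and any number of rewrites. No sharper analysis of that procedure can therefore give Corollary 1.

## 8 Discussion and Limitations

In the shared-parameter model, finite human data and finite rewriting need leave no statistical trace in the outputs. The square-root barrier applies when the detector has the adversary's own examples.

These conclusions depend on Assumption 1, and we do not claim that real writing satisfies it. Exactness also requires the supplied bounds, such as $\Gamma$, to be valid. The universal constants are large and have not been optimized. We have not shown that the terms of $m_0$ involving $\tau$ and $\omega$ are necessary.

## References

- Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
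- Chakraborty, S., Bedi, A., Zhu, S., An, B., Manocha, D., and Huang, F. (2024). Position: On the possibilities of AI-generated text detection. *ICML*.
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Crooks, G. E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*, 60.
- Dughmi, S., Hartline, J., Kleinberg, R., and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Fotakis, D., Kalavasis, A., and Tzamos, C. (2022). Perfect sampling from pairwise comparisons. arXiv:2211.12868.
- Göbel, A., Liu, J., Manurangsi, P., and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
- Huber, M. (2019). Designing perfect simulation algorithms using local correctness. arXiv:1907.06748.
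- Keane, M. S., and O'Brien, G. L. (1994). A Bernoulli factory. *ACM TOMACS*, 4.
- Levin, D. A., and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. AMS.
- Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- Madras, N., and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Annals of Applied Probability*, 12.
- Marinari, E., and Parisi, G. (1992). Simulated tempering: A new Monte Carlo scheme. *Europhysics Letters*, 19.
- Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 129.
- Morina, G., Łatuszyński, K., Nayar, P., and Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability*, 32.
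- Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15.
- Ponde, J., Das, A., More, M., and Gupta, D. (2026). On the indistinguishability of human v/s AI generated text. arXiv:2608.26797.
- Sadasivan, V. S., Kumar, A., Balasubramanian, S., Wang, W., and Feizi, S. (2023). Can AI-generated text be reliably detected? arXiv:2303.11156.
- Sim, C. H. (1993). First-order autoregressive logistic processes. *Journal of Applied Probability*, 30.
- Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18.
- Xu, Y. E., Zhong, Z., Raghunathan, A., Fang, F., and Kolter, J. Z. (2026). Base models look human to AI detectors. arXiv:2605.19516.
- Yurinskii, V. V. (1976). Exponential inequalities for sums of random vectors. *Journal of Multivariate Analysis*, 6.
- Zhang, H., Edelman, B. L., Francati, D., Venturi, D., Ateniese, G., and Barak, B. (2024). Watermarks in the sand: Impossibility of strong watermarking for language models. *ICML*.

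---

# Supplementary Material

## A Proofs for Section 3

**Proof of Lemma 1.** Condition on $Z$, and let $\psi(a)$ be the log-normalizer of $p_{Z,a}$, so that $\psi''=v_Z$. The texts $H$ and $H'$ are independent, with parameters $\beta_H$ and $a$. Put $\bar a=(a+\beta_H)/2$. Then

$$
\beta_HL(H)+aL(H')=\bar a\,(L(H)+L(H'))+bX_a/2,
$$

and therefore

$$
\Pr\{X_a=x\mid Z\}=e^{bx/2}\,e^{2\psi(\bar a)-\psi(a)-\psi(\beta_H)}\Pr\{W_{\bar a}=x\mid Z\}.
$$

The last factor is symmetric in $x$. The middle factor is at least $e^{-\tau^2b^2/4}$, because $\psi''\le\tau^2$. Averaging over $Z$ proves part 1.

For part 2, suppose $b>0$; the other sign is symmetric. We have $\mathbb E[e^{-\lambda X_a}\mid Z]=e^{-A_Z}$, where

$$
A_Z=\psi(\beta_H)-\psi(\beta_H-\lambda)-\psi(a+\lambda)+\psi(a)=\int_0^\lambda\!\!\int_{a+r}^{\beta_H-r}v_Z(z)\,dz\,dr .
$$

The region of integration has area $\lambda(b-\lambda)\in[\lambda b/2,\lambda b]$. Also $\mathbb Ev_Z(z)=\frac12\mathbb EW_z^2\ge\kappa$. Hence $0\le A_Z\le1$ and $\mathbb EA_Z\ge\kappa\lambda b/2$. The inequality $e^{-A}\le1-A/2$ on $[0,1]$ gives the claim. If $v_Z\ge\kappa$ always, then $A_Z\ge\kappa\lambda b/2$ pointwise, and no upper bound on $A_Z$ is needed. ∎

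## B Technical Results for Tempered Rewriting

Let $\Phi(z)=\mathbb E_{\pi_{a_j}}e^{zx(Y)}$. Whenever $a_j+z\Delta\in I$,

$$
0\le(\log\Phi)''(z)\le\sigma^2\Delta^2\le1. \tag{B.1}
$$

### B.1 Proof of Theorem 1

Write $\rho=\rho_{j,\mu}$ and $R=R_{j,\mu}$. Let $q_i\propto e^{-(i-j)^2}\Phi(i-j)$ be a probability vector on $\{0,\dots,G\}$. The definitions give

$$
\rho=\sum_iq_i\pi_{a_i},\qquad \rho(y)R(y,z)=\sum_iq_i\,\pi_{a_i}(y)T_{a_i}(y,z).
$$

Reversibility, positive semidefiniteness and $\rho\ge\pi_*$ follow.

For a function $f$, let $f_i$ and $v_i$ be its mean and variance under $\pi_{a_i}$. The Dirichlet form of $R$ is the $q$-average of those of the $T_{a_i}$, so its value at $f$ is at least $\Gamma\sum_iq_iv_i$. Since

$$
\operatorname{Var}_\rho(f)=\sum_iq_iv_i+\operatorname{Var}_q(f_i),
$$

it suffices to show that $\operatorname{Var}_q(f_i)\le56\sum_iq_iv_i$.

By (B.1), the second differences of $\log q_i$ are at most $-1$. Let $i^*$ be a mode of $q$. For $i^*<l\le i$, we then have $q_l\le q_{l-1}$ and $q_i\le e^{-(i-l)}q_l$. Thus

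$$
\sqrt{q_i}\,|f_i-f_{i^*}|\le\sum_{l=i^*+1}^ie^{-(i-l)/2}\sqrt{q_l}\,|f_l-f_{l-1}| .
$$

The mirror inequality holds to the left of $i^*$. Young's convolution inequality and $(1-e^{-1/2})^{-2}<7$ give

$$
\operatorname{Var}_q(f_i)\le7\sum_{l=1}^G\min\{q_{l-1},q_l\}(f_l-f_{l-1})^2. \tag{B.2}
$$

Next, $\sum_y|\partial_\beta\pi_\beta(y)|=\mathbb E_{\pi_\beta}|L-\mathbb E_{\pi_\beta}L|\le\sigma$. Hence $\mathrm{TV}(\pi_{a_{l-1}},\pi_{a_l})\le1/2$, and the measure $\min\{\pi_{a_{l-1}},\pi_{a_l}\}$ has mass at least $1/2$. Integrating

$$
(f_l-f_{l-1})^2\le2(f-f_l)^2+2(f-f_{l-1})^2
$$

against this measure yields $(f_l-f_{l-1})^2\le4(v_l+v_{l-1})$. Substitution into (B.2) gives the constant $56$. ∎

### B.2 Proof of Lemma 2

Let $R$ be either $T_{a_j}$ or $R_{j,\mu}$, with stationary law $\rho$. The spectral expansion (Levin and Peres, 2017, Chapter 12) gives

$$
\big|R^k(y,z)/\rho(z)-1\big|\le e^{-\Gamma k/57}/\pi_* .
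$$

Take $\eta=\pi_*^3/2$ and $k=\lceil57\,\Gamma^{-1}\log(1/(\eta\pi_*))\rceil$. Then $(1-\eta)R^k(y,\cdot)\le\rho$.

With probability $1-\eta$, run $k$ steps from $y$. Otherwise, enumerate the class and draw from the distribution $(\rho-(1-\eta)R^k(y,\cdot))/\eta$. Move to the drawn text along a simple path in the accepted graph. The result has law $\rho$ for every $y$.

The class has at most $1/\pi_*$ texts, so the rare branch adds $O(1)$ expected rewrites and score evaluations. Its matrix computations take $O((G+k)\pi_*^{-2})$ operations, which adds $O(G+k)$ in expectation. ∎

## C Technical Results for Calibration

### C.1 Composition of costs

**Lemma 4.** Suppose a routine reads texts only through subroutines of cost $K$. If its number $N$ of calls satisfies $\mathbb Ee^{N/K'}\le e$ for some $K'\ge1$, then it has cost $2KK'$.

*Proof.* Let $M_i$ be the number of texts read in call $i$. By Jensen's inequality, $\mathbb E[e^{M_i/(KK')}\mid\text{past}]\le e^{1/K'}$. Therefore

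$$
D_n=\exp\Big(\sum_{i\le n}\frac{M_i}{KK'}-\frac n{K'}\Big),
$$

stopped at $N$, is a nonnegative supermartingale. By Cauchy–Schwarz,

$$
\mathbb Ee^{M/(2KK')}\le(\mathbb ED_N)^{1/2}(\mathbb Ee^{N/K'})^{1/2}\le e. \qquad ∎
$$

If $N$ is dominated by a geometric variable with success probability $q$, we may take $K'=O(1/q)$. Also, a fixed number $l$ of calls of cost $K$ satisfies

$$
\Pr\{M>K(l+z)\}\le e^{-z}. \tag{C.1}
$$

### C.2 Proof of Theorem 2

*Cost.* Let $j^*$ be an index nearest to $\theta$. Consider a condition at $i=j^*-g$, and put $d=\theta-i\ge g/2$. Choose $\lambda$ so that $\lambda d=\min\{d^2/2,(\tau\Delta)^{-2}\}$. Apply part 2 of Lemma 1 with $\lambda\Delta$ in place of $\lambda$. Since $16g\le32d$,

$$
\Pr\{S_i(n)<16g\}\le\exp\big(\lambda d\,(32-n\kappa\Delta^2/4)\big).
$$

If $n\kappa\Delta^2\ge256$, this is at most

$$
e^{-\lambda d\,n\kappa\Delta^2/8}\le e^{-g^2n\kappa\Delta^2/64}+e^{-n\kappa/(8\tau^2)} .
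$$

The conditions at $j^*+g$ obey the same bound. For such $n$, a union bound gives

$$
\Pr\{\text{Locate reads more than }n\text{ texts}\}\le4e^{-n\kappa\Delta^2/64}+2(1+\log_2G)\,e^{-n\kappa/(8\tau^2)} .
$$

Since $\Delta\ge1/(2s)$ and $G\le2sw$, the cost is $O(m_0)$. If $v_Z\ge\kappa$ always, take $\lambda=d/2$ throughout. The second term then disappears, and it is the only source of the $\log\log$ term in (3.2).

*Output law.* Suppose $d=j-\theta\ge2$. Choose a power of two $g\in(d/4,d/2]$ and put $i=j-g$, so that $i-\theta\ge d/2$. By (3.1), $\exp((i-\theta)S_i(n))$ is a nonnegative martingale with mean one. Confirming $j$ requires it to reach $\exp(\frac d2\cdot16g)\ge e^{2d^2}$. The maximal inequality gives $h_j\le e^{-2d^2}$. The case $\theta-j\ge2$ is symmetric.

For $|\theta-j|<2$, bound (5.1) is trivial. There are at most four such indices, and all the others together have probability below $1/2$. Hence $\max_jh_j\ge1/8$. ∎

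We will use the following consequence of (5.1):

$$
e^{2|u|+u^2/4}\lesssim1/h. \tag{C.2}
$$

### C.3 Proof of Proposition 1

**Step 1: a walk with an arbitrary center.** Fix $z\in\mathbb R$. Probe a fresh text at $a_j$ and put $\xi=\Delta X_{a_j}$. Keep $\xi$ with probability $\mathbf 1\{|\xi|\le1\}\min\{1,e^{-z\xi}\}$, and otherwise replace it by zero. Since

$$
\min\{1,e^{-z\xi}\}=e^{-z\xi/2}e^{-|z\xi|/2},
$$

the resulting step is $(u-z)$-tilted.

On one side of zero, all values with $|X_{a_j}|\le\tau$ are kept. By Lemma 1, Assumption 2 and (C.2), the step has second moment at least

$$
q:=\kappa\Delta^2e^{-|u|/2-u^2/4}\gtrsim h/m_0 .
$$

Sum independent steps until the sum $S$ leaves $(-16,16)$. Suppose the steps have nonnegative mean. Then $(S+16)^2$ gains at least $q$ in conditional expectation at each step before exit, and it never exceeds $33^2$. For negative mean, use $(S-16)^2$. The expected exit time is thus at most $33^2/q$ from every starting point. By Markov's inequality and the Markov property, the walk has cost $O(m_0/h)$.

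The set of exit paths is invariant under negation, so the exit value $S$ is also $(u-z)$-tilted. Given $|S|\in[16,17]$, the bit $\mathbf 1\{S>0\}$ is therefore an $F(|S|(u-z))$-coin.

**Step 2: reducing a slope.** For $0<\lambda<1$, let

$$
r_\lambda(y)=\frac{\sin\pi\lambda}{2\pi(\cosh\lambda y+\cos\pi\lambda)} .
$$

The classical integral

$$
\int_{\mathbb R}\frac{e^{i\zeta y}\,dy}{\cosh y+\cos\phi}=\frac{2\pi\sinh\phi\zeta}{\sin\phi\,\sinh\pi\zeta}\qquad(0<\phi<\pi)
$$

shows that $r_\lambda$ is a density with characteristic function $\sinh(\pi\zeta)/(\lambda\sinh(\pi\zeta/\lambda))$. The logistic law has characteristic function $\pi\zeta/\sinh\pi\zeta$. Their product is the characteristic function of a logistic variable divided by $\lambda$. Hence

$$
\int F(v-y)\,r_\lambda(y)\,dy=F(\lambda v). \tag{C.3}
$$

This is the self-decomposability of the logistic law (see Sim, 1993).

For $\lambda\in[1/2,17/32]$, we have $|\cos\pi\lambda|\le\pi/32<1/8$, so

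$$
r_\lambda(y)\le\frac1{2\pi(\cosh(y/2)-1/8)}\le\frac87\,r_{1/2}(y).
$$

Thus $8r_{1/2}-7r_\lambda$ is a probability density.

**Step 3: removing the overshoot.** Define $\mathrm{Coin}(z)$ recursively.

1. Run the walk with center $z$, obtaining $S$.
2. With probability $7/8$, return $\mathbf 1\{S>0\}$.
3. Otherwise draw $y$ from $8r_{1/2}-7r_{|S|/32}$. Make pairs of calls to $\mathrm{Coin}(z+y/32)$ until a pair agrees, and return the common value.

We claim that $\mathrm{Coin}(z)$ is an $F(16(u-z))$-coin. Suppose first that the recursive calls are correct. Requiring agreement squares the odds, so item 3 gives an $F(32(u-z)-y)$-coin. By (C.3), the probability of heads given $|S|$ is

$$
\tfrac78F(|S|(u-z))+\tfrac18\big[8F(16(u-z))-7F(|S|(u-z))\big]=F(16(u-z)).
$$

To justify the recursion, replace all calls at depth $d$ by ideal coins. By induction, this truncated algorithm halts and is correct. Let $N_d$ be its number of walks, and set $\varphi_d=\sup_z\mathbb E\,1.008^{N_d}$. We show that $\varphi_d\le1.02$, starting from $\varphi_0=1$.

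For one pair of calls making $N$ and $N'$ walks, let $A$ and $D$ be the expectations of $1.008^{N+N'}$ restricted to agreement and to disagreement. Two i.i.d. bits agree with probability at least $1/2$, so $A\ge1/2$. Also $A+D\le\varphi_d^2$. The corresponding expectation for the whole loop is

$$
\frac A{1-D}\le\frac A{A+1-\varphi_d^2}\le\frac1{3-2\varphi_d^2}.
$$

Consequently, if $\varphi_d\le1.02$, then

$$
\varphi_{d+1}\le1.008\Big(\frac78+\frac1{8(3-2\cdot1.02^2)}\Big)<1.02 .
$$

Reaching depth $d$ takes at least $d$ walks, so it has probability at most $1.02\cdot1.008^{-d}$. Outside this event, the true and truncated algorithms coincide. Letting $d\to\infty$ proves termination and correctness. By Fatou's lemma, the true number $N$ of walks satisfies $\mathbb E\,1.008^N\le1.02$. Lemma 4 gives cost $O(m_0/h)$, uniformly in $z$.

**Step 4: a prescribed slope.** For $0<\lambda\le1$, draw $y\sim r_{\lambda/16}$ and call $\mathrm{Coin}(y/16)$. By (C.3), this is an $F(\lambda u)$-coin. For $\lambda<0$, complement the coin for $|\lambda|$. For $\lambda=0$, use a fair coin. ∎

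### C.4 Proof of Lemma 3

Write $x=x(y)$ and $V=V(y)$. Take $i=\lceil\theta\rceil+1$ if $x\ge0$, and $i=\lfloor\theta\rfloor-1$ otherwise. This index lies in $\{0,\dots,G\}$, and its term in $V$ gives

$$
V\ge e^{-(|u|+2)^2+ux+|x|}\ge e^{-2u^2-8+ux+|x|}.
$$

Together with (5.1), this proves $\alpha\le e^{-1-|x|}$.

Let $l=\lfloor|x|\rfloor+1$, so that $\alpha^{1/l}\le1/e$. Since $e^z=F(z)/F(-z)$,

$$
\alpha^{1/l}=\frac{\alpha_1}{\alpha_2},\qquad \alpha_1=\Big(\frac{e^{-17}}V\Big)^{1/l}h^{1/l}F(ux/l),\qquad \alpha_2=F(-ux/l).
$$

We build the coin in four stages, applying Lemma 4 at each.

*Numerator and denominator.* The first factor of $\alpha_1$ is known, and it is at most one because $V\ge1$. Proposition 1 supplies both logistic coins, since $|x|/l\le1$.

For $h^{1/l}$, flip $h$-coins using Locate. Return heads at the first head. After the $n$th tail, stop and return tails with probability $1/(ln)$. By the binomial series, the probability of heads is

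$$
h\sum_{n\ge0}(1-h)^n\prod_{i=1}^n\Big(1-\frac1{li}\Big)=h\cdot h^{1/l-1}=h^{1/l}.
$$

The number of flips is dominated by a geometric variable with success probability $h$. The $\alpha_1$-coin and the $\alpha_2$-coin thus have cost $O(m_0/h)$.

*Race.* Repeatedly choose one of these two coins uniformly and flip it, until a head occurs. The head comes from the first coin with probability

$$
r=\frac{\alpha_1}{\alpha_1+\alpha_2}\le\frac1{1+e}<\frac13 .
$$

Each trial ends the race with probability at least $\alpha_2/2\ge e^{-|u|}/4\gtrsim h$. Hence an $r$-coin has cost $O(m_0/h^2)$.

*Quotient.* Nacu and Peres (2005, Theorem 1, as restated in their Section 3) construct a $2r$-coin from $r$-coins. Its number of input flips has an exponential tail, uniformly for $r\in[0,1/3]$. Draw $n\ge1$ with probability $2^{-n}$, and return the product of $n$ such coins. The probability of heads is

$$
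\sum_{n\ge1}r^n=\frac r{1-r}=\alpha^{1/l}.
$$

*Power.* Flip up to $l$ of these $\alpha^{1/l}$-coins, stopping at the first tail. Return heads if all $l$ are heads. This is an $\alpha$-coin. The number of flips is dominated by a geometric variable with success probability $1-1/e$, whatever the value of $l$. The total cost is $O(m_0/h^2)$. ∎

## D Technical Results for Exact Convergence

### D.1 Proof of Theorem 3

*The selected index.* Let $j^\circ$ maximize $h_j$, so that $h_{j^\circ}\ge1/8$. Step 1 ends no later than the $6t$-th appearance of $j^\circ$. It is therefore dominated by $6t$ waits, each of cost $O(m_0)$.

Put $h_-=1/(32e)$ and suppose $h_j<h_-$. If $J=j$, then at least $6t$ of the first $12t-1$ runs that return $j$ or $j^\circ$ return $j$. Hence

$$
\Pr\{J=j\}\le2^{12t}(h_j/h_{j^\circ})^{6t}\le(32h_j)^{6t}.
$$

For $0\le q\le6t-1$, summing and using $\sum_jh_j=1$ gives

$$
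\mathbb E\big[h_J^{-q};\,h_J<h_-\big]\le32^{q+1}e^{q+1-6t}.
$$

In particular,

$$
\Pr\{h_J<h_-\}\le\delta/3,\qquad \mathbb Eh_J^{-q}\le C^q\quad(1\le q\le6t-1). \tag{D.1}
$$

*One round.* Condition on step 1, with $J=j$. Given $\mu$, a round accepts with probability

$$
\sum_y\rho_{j,\mu}(y)\alpha(y)=\frac{e^{-17}h\,\Phi(u)}{\sum_ie^{-(i-j)^2}\Phi(i-j)} .
$$

Let $\bar x=\Delta(\mathbb E_{\pi_{a_j}}L-\mu)$. By (B.1),

$$
z\bar x\le\log\Phi(z)\le z\bar x+z^2/2 .
$$

Since $\mu=L(Y')$ with $Y'\sim\pi_{a_j}$, Chebyshev's inequality gives $|\bar x|\le2$ with probability at least $3/4$. On this event, the denominator is $O(1)$ and $\Phi(u)\ge e^{-2|u|}$. By (C.2), a round accepts with probability $\gtrsim h^2$.

*Exactness.* The draws of Lemma 2 have the stated laws from every starting text, and the acceptance coins use fresh data. The rounds are therefore i.i.d. given $J$. By (5.3), the probability that a round accepts with text $y$ is proportional to $P_H(y)$. This holds for each $\mu$, and hence after averaging over $\mu$.

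The first accepted text thus has law $P_H$, conditionally on $J$ and on all earlier outputs. The joint law is the stated product.

*Resources.* By Lemmas 3 and 4, one output has cost $O(m_0h^{-4})$, and it takes $O(h^{-2})$ rounds in expectation. The expectation bounds follow from (D.1) and Lemma 2.

For the tail bound, exclude the event $h_J<h_-$. Apply (C.1) with $z=\log(3/\delta)$ to the $6t$ waits, and again to the $p$ outputs. The three failure probabilities sum to at most $\delta$.

All moves stay in the class of the text, so admissibility is preserved. ∎

### D.2 Proof of Theorem 4

Discarding texts does not change the law of the remaining stream. Hence $\mathbb EQ=P_H$, and the resource bounds follow from Theorem 3. Below, $\|\cdot\|_{L^t}$ denotes the $t$-th moment norm.

We use Bernstein's inequality for norms (Yurinskii, 1976) in the following form. Let $\xi_1,\dots,\xi_g$ be i.i.d. vectors with $\|\xi_i\|_1\le1$ and $\mathbb E\|\xi_i\|_1\le v$. Then $\Sigma=\|\sum_i(\xi_i-\mathbb E\xi_i)\|_1$ satisfies

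$$
\|\Sigma\|_{L^t}\le\mathbb E\Sigma+C(\sqrt{tgv}+t). \tag{D.2}
$$

Indeed, the Doob martingale of $\Sigma$ has increments bounded by $\|\xi_i\|_1+\mathbb E\|\xi_i\|_1\le2$, with conditional variances at most $4v$.

Condition on the texts and randomness of step 1. Let $Q'$ be the output law given also the remaining stream, which is still i.i.d. Then $Q'$ has conditional mean $P_H$.

Put $K=\lceil Cm_0h^{-4}\rceil$ and $K'=\lceil Ch^{-2}\rceil$. Define the *level* of a run of step 2 as the least $n\ge1$ for which it uses at most $nK$ texts and at most $nK'$ rounds. By Appendix D.1,

$$
\Pr\{\text{level}>n\}\le e^{2-n}.
$$

Set $\chi=KK't/m$. We claim that $\|\mathrm{TV}(Q',P_H)\|_{L^t}\lesssim\sqrt\chi$. We may assume $\chi<1$. Let $n_1=\lceil\log(1/\chi)\rceil$. Then $n_1\le1/\chi$, so $n_1K\le m$.

*Levels at most $n_1$.* Let $Q_{i,n}(y)$ be the probability of output $y$ at level $n$, given the stream and $U=i$. It depends only on texts $i+1,\dots,i+nK$ of the remaining stream. Also $\|Q_{i,n}\|_1\le1$ and $\mathbb E\|Q_{i,n}\|_1\le e^{3-n}$.

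The proposals of the successive rounds can be generated in advance without human data. They have a common law $\bar\rho$, so $Q_{i,n}\le nK'\bar\rho$ pointwise. Thus

$$
\mathbb E\sum_y\frac{Q_{i,n}(y)^2}{\bar\rho(y)}\le nK'e^{3-n}.
$$

By Cauchy–Schwarz, $g$ independent copies satisfy $\mathbb E\Sigma\le\sqrt{gnK'e^{3-n}}$.

Split $\{0,\dots,m-1\}$ into residue classes modulo $nK$. Each class indexes at most $2m/(nK)$ i.i.d. vectors. Applying (D.2) to each class and adding gives

$$
\bigg\|\,\Big\|\frac1m\sum_i(Q_{i,n}-\mathbb EQ_{i,n})\Big\|_1\bigg\|_{L^t}\lesssim ne^{-n/2}\sqrt\chi+n\chi .
$$

*Higher levels.* Let $D_i$ be the probability that the level exceeds $n_1$, given the stream and $U=i$. It depends on $n_1K$ consecutive texts, and its mean is at most $e^{2-n_1}\le e^2\chi$. The same splitting, with the scalar case of (D.2), gives

$$
\Big\|\frac1m\sum_iD_i\Big\|_{L^t}\lesssim\sqrt\chi+n_1\chi .
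$$

These levels contribute at most $\frac1m\sum_iD_i+\mathbb ED_0$ to $\|Q'-P_H\|_1$. The total over all levels is $O(\sqrt\chi+n_1^2\chi)=O(\sqrt\chi)$, as claimed.

Finally, $\sqrt\chi\lesssim h_J^{-3}\sqrt{m_0t/m}$. Remove the conditioning using (D.1) with $q=3t$. Since $Q$ is a conditional expectation of $Q'$, Jensen's inequality gives

$$
\|\mathrm{TV}(Q,P_H)\|_{L^t}\lesssim\sqrt{m_0t/m}.
$$

Markov's inequality finishes the proof, because $e^{-t}\le\delta$ and $t\lesssim\log(2/\delta)$. ∎

### D.3 Proof of Proposition 2

The sentences are independent under $\pi_a$, so a whole-text probe resamples each of them once. We have $\sigma^2\le nB^2/4$ and $nv_0\le v_Z(a)\le nB^2/4$.

Given the class, $W_a$ is a sum of $n$ independent symmetric variables bounded by $B$. Its variance $v$ lies in $[2nv_0,nB^2/2]$, and

$$
\mathbb EW_a^4\le3v^2+B^2v\le\tfrac52nB^2v .
$$

With $\tau^2=5nB^2$, it follows that $\mathbb E[W_a^2;|W_a|>\tau]\le v/2$. Assumption 2 therefore holds with $\kappa=nv_0/2$. Since $v_Z\ge\kappa$, we may take $m_0=s^2/\kappa$, which gives the stated bound. ∎

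## E Technical Results for the Lower Bounds

### E.1 Proof of Proposition 3

Let $D(a)=\mathbb E_{c\sim\nu}\mathrm{KL}(\pi_{c,\beta_H}\|\pi_{c,a})$. Abort the procedure if it requests more than $n$ texts. By the chain rule and data processing, the divergence between its output laws under $\beta_H$ and under $a$ is at most $\mathbb E[\min\{M,n\}]D(a)$. Letting $n\to\infty$ and using lower semicontinuity gives

$$
p\,\mathrm{KL}(\pi_{\beta_H}\|\pi_a)\le\mathbb E[M]\,D(a).
$$

Divide by $(a-\beta_H)^2/2$ and let $a\to\beta_H$. Each normalized divergence tends to the corresponding score variance. The uniform variance bound justifies passing the limit through the expectation over $\nu$. ∎

### E.2 Proof of Theorem 5

At parameter $\beta$, a calibration text is an $F(\beta)$-coin, and $P_H(y^\star)=F(\Lambda(\beta-1))$. The divergence between the coins at $a$ and $b$ is at most $(a-b)^2/8$. By Pinsker's inequality, the samples at $1+z$ and $1-z$ have total variation distance at most $z\sqrt m/2$.

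**Part 1, dependence on $p$.** Take $z=1/(\Lambda\sqrt p)$. The two $p$-fold human laws have Hellinger affinity

$$
\cosh\big(1/(2\sqrt p)\big)^{-p}\le\big(1+1/(8p)\big)^{-p}\le8/9 .
$$

Their distance is therefore at least $1/9$. Data processing gives $1/9-2\epsilon\le z\sqrt m/2$, so $m\gtrsim\Lambda^2p$.

**Part 1, dependence on $\epsilon$.** The probability that the first output is $y^\star$ has the form

$$
P(\beta)=\sum_{i=0}^m\binom mi b_i\,F(\beta)^iF(-\beta)^{m-i},\qquad 0\le b_i\le1 .
$$

For complex $z$ with $|\operatorname{Im}z|\le1/2$,

$$
|F(z)|+|F(-z)|=\frac{1+|e^z|}{|1+e^z|}\le\frac1{\cos(\operatorname{Im}z/2)}\le e^{(\operatorname{Im}z)^2}.
$$

Hence $|P(z)|\le e^{m(\operatorname{Im}z)^2}$. On the half-disc $\{|\zeta|\le2\pi,\ \operatorname{Im}\zeta\ge0\}$, consider the holomorphic function

$$
g(\zeta)=(1+e^\zeta)\,P(1+\zeta/\Lambda)-e^\zeta .
$$

The accuracy assumption gives $|g|\le C\epsilon$ on the diameter. Everywhere on the half-disc, $|g|\le Ce^{4\pi^2m/\Lambda^2}$. Moreover, $g(i\pi)=1$.

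Let $\vartheta\in(0,1)$ be the harmonic measure of the diameter seen from $i\pi$; it is a universal constant. Since $\log|g|$ is subharmonic,

$$
0\le\vartheta\log(C\epsilon)+(1-\vartheta)\big(\log C+4\pi^2m/\Lambda^2\big).
$$

For $\epsilon$ below a universal constant, this gives $m\gtrsim\Lambda^2\log(1/\epsilon)$. Combining the two bounds proves part 1.

**Part 2.** Take $z=\min\{1/\Lambda,1/\sqrt m\}$. The sample laws at $1\pm z$ overlap in mass at least $1/2$. The two values of $P_H(y^\star)$ differ by $\tanh(\Lambda z/2)\ge\Lambda z/3$. Integrating the triangle inequality over the overlap shows that, at one of the two parameters,

$$
\mathbb E\,\mathrm{TV}(Q,P_H)\ge\mathbb E|Q(y^\star)-P_H(y^\star)|\ge\Lambda z/12 .
$$

**Part 3.** At that parameter, write $\hat q=Q(y^\star)$ and $q=P_H(y^\star)$, and let $\epsilon$ be the joint error. The event $\{Y_1=y^\star\}$ gives $|\mathbb E\hat q-q|\le\epsilon$. By conditional independence, the event $\{Y_1=Y_2=y^\star\}$ gives $|\mathbb E\hat q^2-q^2|\le\epsilon$. Therefore

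$$
(\Lambda z/12)^2\le\mathbb E(\hat q-q)^2=(\mathbb E\hat q^2-q^2)-2q(\mathbb E\hat q-q)\le3\epsilon .
$$

Since $\Lambda=2\sigma$, we obtain $\epsilon\gtrsim\min\{1,\sigma^2/m\}$. ∎
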